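# A CONVEX/NP-HARD DICHOTOMY FOR SINR REQUIREMENTS IN SIDE-CONSTRAINED BEAMFORMING, WITH APPLICATIONS TO PHYSICAL-LAYER SECURITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Ma showed that multiuser beamforming with artificial noise (AN) is solved by a semidefinite program (SDP), under any number of side constraints of a certain form, when the SINR thresholds of users and eavesdroppers are fixed in advance. We ask what happens when only a *relation* between these SINRs is prescribed. For single-antenna receivers and known channels, we answer this for every closed monotone relation that demands a positive minimum SINR. Each relation determines an explicit region. If the region is convex, the design problem is equivalent to one convex program. Otherwise it is NP-hard, even with a constant tolerance. A second criterion splits the weakenings of a relation into those that an SDP guarantees to any fixed tolerance and those that are NP-hard to guarantee. The hard instances use covariance shaping constraints and antennas reserved for AN, both allowed by Li and Ma's conditions. For example, demanding a minimum SINR and a ratio $c$ between user and eavesdropper SINRs gives a convex problem if the users attenuate the AN by a factor of at least $c$, and an NP-hard problem otherwise.

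***Index Terms*—** Semidefinite relaxation, hidden convexity, hardness of approximation, artificial noise, physical-layer security

## 1. INTRODUCTION

Li and Ma [1] identified a class of separable SDPs in which all blocks but one can be taken to have rank one, however many constraints there are. In beamforming, the remaining block is the covariance of an energy signal or of AN. Their result solves the secure downlink problem with fixed signal-to-interference-plus-noise ratio (SINR) thresholds. Later work gave a closed-form rank-one extraction [2] and bounds on the rank of the remaining block [3, 4].

A designer often cares less about the thresholds than about a relation between them, such as a secrecy rate or a security gap [5]. The thresholds then become variables, and the relaxation is no longer an SDP. For the secrecy rate of one user, the published approach is a line search over SDPs [6, 7]. With several users, it is treated as a nonconvex global optimization problem [8]. Hardness results in beamforming concern particular objectives, such as multicasting [9] or specific utilities [10]. We know of no earlier result that says *which relations preserve the tractability found in* [1].

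To state the question, consider an $n$-antenna base station, $K$ users with channels $h_k$, and finitely many eavesdroppers (Eves) with channels $g_i$. The Eves form $L$ nonempty groups $\mathcal E_1,\dots,\mathcal E_L$, the main case being $L=1$. A *design* consists of beamformers $w_1,\dots,w_K$ and an AN covariance $\Phi\succeq0$. Its SINRs are

$$\gamma_k=\frac{|h_k^Hw_k|^2}{\sigma_k^2+\sum_{j\ne k}|h_k^Hw_j|^2+\chi\, h_k^H\Phi h_k},\qquad
\eta_{kl}=\max_{i\in\mathcal E_l}\frac{|g_i^Hw_k|^2}{\bar\sigma_i^2+\sum_{j\ne k}|g_i^Hw_j|^2+g_i^H\Phi g_i}.\tag{1}$$

The noise variances are positive. The rational number $\chi\in[0,1]$ is the fraction of AN that the users fail to cancel. The two receiver types in [1] are $\chi=0$ and $\chi=1$.

Write $W_k=w_kw_k^H$ and $S=\Phi+\sum_kW_k$. The cost and the side constraints use functions

$$J_j=\mathrm{Tr}(F_jS)+\sum_k\mathrm{Tr}(D_{jk}W_k),\qquad F_j\text{ Hermitian},\quad D_{jk}\succeq0.\tag{2}$$

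This restates conditions i) and iii) of [1, Theorem 1]. It covers power limits, energy transfer constraints and arbitrary linear shaping constraints on $S$.

A *requirement* is a nondecreasing, lower semicontinuous function $\varphi:[0,\infty)^L\to(0,\infty]$ with $\varphi(0)<\infty$. We study

$$\min_{\{w_k\},\,\Phi\succeq0}J_0\quad\text{s.t.}\quad \gamma_k\ge\varphi(\eta_{k1},\dots,\eta_{kL})\ \ \forall k,\qquad J_j\le d_j,\ \ j=1,\dots,q.\tag{3}$$

Here $L,\chi,\varphi$ are fixed and everything else is input. Fixed thresholds correspond to a $\varphi$ that is constant on a box and infinite outside it.

Our main result, informally, is this: *problem (3) is a convex problem in disguise if a certain region $\mathcal R_\varphi\subset\mathbb R^{L+1}$ is convex, and is NP-hard otherwise.* We deduce it from a more general theorem that locates the exact limit of approximation. The hard instances need side constraints and a growing number of users. We make no hardness claim for power minimization without side constraints.

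The proofs borrow several tools. The positive results use the extraction step of [2], Balas's disjunctive formulation [11], and a rescaling in the spirit of Charnes and Cooper [12]. The hardness proof starts from Label Cover [13, 14] and decodes heavy labels, as in work on promise constraint satisfaction [15, 16].

## 2. MAIN RESULT

Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-one vector. We describe an SINR tuple by the point

$$\zeta(\gamma,\eta)=\Big(\chi+\frac1\gamma\Big)\Big(1,\frac{\eta_1}{1+\eta_1},\dots,\frac{\eta_L}{1+\eta_L}\Big).$$

The map $\zeta$ is a homeomorphism from $(0,\infty)\times[0,\infty)^L$ onto the convex set

$$\mathcal D=\{(z_0,\dots,z_L):z_0>\chi,\ 0\le z_l<z_0\text{ for }l\ge1\}.$$

Define

$$\mathcal A_\varphi=\{\zeta(\gamma,\eta):\gamma\ge\varphi(\eta)\},\qquad
\mathcal R_\varphi=\{z\in\mathcal D: z\le z'\text{ for some }z'\in\mathcal A_\varphi\}.$$

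Both sets are bounded, since $z_0\le\chi+1/\varphi(0)$ on them. The set $\mathcal A_\varphi$ is closed relative to $\mathcal D$, and is preserved by lowering the coordinates $z_1,\dots,z_L$ within $\mathcal D$. Hence a point of $\mathcal D$ lies in $\mathcal R_\varphi$ exactly when it can be brought into $\mathcal A_\varphi$ by raising $z_0$ alone.

For matrices $W_1,\dots,W_K,\Phi\succeq0$ of any rank, with sum $S$, put

$$P_k=\sigma_k^2+\chi h_k^HSh_k+(1-\chi)\sum_{j\ne k}h_k^HW_jh_k,\qquad Q_i=\bar\sigma_i^2+g_i^HSg_i,$$

$$Z_k(w)=\frac{P_k}{|h_k^Hw|^2}\Big(1,\ \max_{i\in\mathcal E_1}\frac{|g_i^Hw|^2}{Q_i},\dots,\max_{i\in\mathcal E_L}\frac{|g_i^Hw|^2}{Q_i}\Big).$$

If $ww^H\preceq S$ and $h_k^Hw\ne0$, then $Z_k(w)\in\mathcal D$. For a design, (1) gives $Z_k(w_k)=\zeta(\gamma_k,\eta_k)$.

**Lemma 1**

*i) If $z\in\mathcal D$ and some sequence in $\mathcal R_\varphi$ has coordinatewise lower limit at least $z$, then $z\in\mathcal R_\varphi$.*

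*ii) Suppose $w_kw_k^H\preceq W_k$ and $Z_k(w_k)\le\zeta(\gamma_k^\circ,\eta_k^\circ)$ for all $k$. Then there is a design with $\gamma_k\ge\gamma_k^\circ$ and $\eta_k\le\eta_k^\circ$ for all $k$, at which no $J_j$ exceeds its value at $(\{W_k\},\Phi)$.*

*Proof:* i) We may take the sequence in $\mathcal A_\varphi$. Truncate each coordinate $l\ge1$ at $z_l$ and pass to a convergent subsequence. The limit is $(\hat z_0,z_1,\dots,z_L)$ with $\hat z_0\ge z_0$. It lies in $\mathcal D$, and hence in $\mathcal A_\varphi$.

ii) Shrinking $w_k$ raises coordinate $0$ of $Z_k(w_k)$ and fixes the others. Shrink it until that coordinate equals $\chi+1/\gamma_k^\circ$. Then $|g_i^Hw_k|^2/Q_i\le\eta^\circ_{kl}/(1+\eta^\circ_{kl})$ for $i\in\mathcal E_l$. Use these beamformers with the AN covariance $S-\sum_kw_kw_k^H\succeq0$. This preserves $S$ and all $Q_i$, and increases no $P_k$ or $J_j$. ■

We need a notion of tolerance. User $k$ *$\epsilon$-meets* a requirement $\psi$ if there is a tuple with $\gamma\ge\psi(\eta)$ such that

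$$\chi+1/\gamma_k\le(1+\epsilon)(\chi+1/\gamma),\qquad 1+\eta_{kl}\le(1+\epsilon)(1+\eta_l)\ \ \forall l.\tag{4}$$

A design $\epsilon$-meets $\psi$ if all its users do. Let $T_\epsilon z=z+\epsilon z_0\mathbf 1$, which is linear and order preserving. The tuple attaining equality throughout (4) has image $T_\epsilon\zeta(\gamma,\eta)$ under $\zeta$. Thus (4) implies $Z_k(w_k)\le T_\epsilon z$ for some $z\in\mathcal R_\psi$. Conversely, Lemma 1 ii) turns such inequalities into a design that $\epsilon$-meets $\psi$.

For requirements $\psi\le\varphi$, call the pair $(\varphi,\psi)$ *hard* if, for some constant $\epsilon>0$, it is NP-hard to distinguish between these two kinds of rational instance:

- Problem (3) is feasible.
- No design both $\epsilon$-meets $\psi$ and satisfies $J_j\le d_j+\epsilon$ for all $j\ge1$.

Finally, take points $z^1,\dots,z^m\in\mathcal D$ and a probability vector $p$ with positive entries. A *blend* of these data is a point

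$$\sum_{a=1}^m\frac{\theta_a^2}{p_a}\,z^a,\qquad\theta\text{ a probability vector}.$$

By the Cauchy–Schwarz inequality,

$$\sum_a\theta_a^2/p_a\ge1,\quad\text{with equality only for }\theta=p.\tag{5}$$

In particular, all blends lie in $\mathcal D$. The pair $(\varphi,\psi)$ satisfies the *blend condition* if, for every finite list in $\mathcal R_\varphi$ and every such $p$, some blend lies in $\mathcal R_\psi$.

**Theorem 1** *Let $\psi\le\varphi$ be requirements.*

*a) Suppose the blend condition holds, and let $0<\epsilon\le1$. There is an SDP with at most $K\lceil3/\epsilon\rceil^L+1$ matrix variables of order $n$ that has two properties. Every feasible design of (3) yields a feasible point of the SDP of no greater cost. Every feasible point of the SDP yields a design of no greater cost that satisfies the side constraints and $\epsilon$-meets $\psi$.*

*b) If the blend condition fails, then $(\varphi,\psi)$ is hard. This holds even if every side constraint is a linear equation in $S$ or forbids a beamformer to use certain antennas.*

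*Proof of a):* Partition $[0,1)^L$ into $\lceil3/\epsilon\rceil^L$ cubes of side at most $\epsilon/3$. Classify the points $z\in\mathcal R_\varphi$ by the cube containing $(z_1,\dots,z_L)/z_0$. From each nonempty class choose a point $z^a$ whose coordinate $0$ is within a factor $1+\epsilon/3$ of the supremum over the class. Put $\tilde z^a=T_\epsilon z^a$. Every $z$ in class $a$ satisfies $z\le\tilde z^a$, because $z_0\le(1+\epsilon/3)z_0^a$ and

$$z_l\le(1+\epsilon/3)(z_l^a+\epsilon z_0^a/3)\le z_l^a+\epsilon z_0^a\qquad(l\ge1).$$

The SDP has variables $W_k^a\succeq0$ and $\Phi\succeq0$, with $W_k=\sum_aW_k^a$. It minimizes $J_0$ subject to the side constraints and

$$\sum_a\tilde z_0^a\,h_k^HW_k^ah_k\ge P_k,\qquad
\sum_a\frac{\tilde z_0^a}{\tilde z_l^a}\,g_i^HW_k^ag_i\le Q_i\qquad\forall k,\ l\ge1,\ i\in\mathcal E_l.\tag{6}$$

Given a feasible design of (3), Lemma 1 ii) gives a design in which each user $k$ meets the fixed thresholds $\zeta^{-1}(\tilde z^a)$ for some $a$. Put $w_kw_k^H$ in that slot and zero in the others. This satisfies (6).

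Conversely, take a feasible point and fix $k$. Let $\kappa_a=(h_k^HW_k^ah_k)^{1/2}$, and discard the indices with $\kappa_a=0$. As in [2], the vector $w^a=W_k^ah_k/\kappa_a$ satisfies $w^a(w^a)^H\preceq W_k^a$ and $h_k^Hw^a=\kappa_a$. Set

$$E=\sum_a\tilde z_0^a\kappa_a^2\ \ge P_k,\qquad p_a=\tilde z_0^a\kappa_a^2/E.$$

Choose $\theta$ such that $z=\sum_a(\theta_a^2/p_a)z^a\in\mathcal R_\psi$. Define

$$\hat w=\sum_a\frac{\theta_a}{\kappa_a}w^a,\qquad\beta=\sum_a\frac{\theta_a^2}{\kappa_a^2}=\frac{(T_\epsilon z)_0}{E},\qquad w_k=\frac{\hat w}{\sqrt\beta}.$$

Then $h_k^H\hat w=1$. The Cauchy–Schwarz inequality gives $w_kw_k^H\preceq\sum_aw^a(w^a)^H\preceq W_k$ and, for $i\in\mathcal E_l$,

$$|g_i^H\hat w|^2\le\Big(\sum_a\frac{\theta_a^2\tilde z_l^a}{\kappa_a^2\tilde z_0^a}\Big)\Big(\sum_a\frac{\tilde z_0^a}{\tilde z_l^a}|g_i^Hw^a|^2\Big)\le\frac{(T_\epsilon z)_l}{E}\,Q_i.$$

Hence $Z_k(w_k)\le(P_k/E)\,T_\epsilon z\le T_\epsilon z$. Lemma 1 ii) completes the proof of a).

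*Proof of b):* Fix $z^1,\dots,z^m\in\mathcal R_\varphi$ and $p>0$ with no blend in $\mathcal R_\psi$. We build a cell that can operate at each $z^a$ but cannot share its power in the proportions $p$. We then couple many such cells.

*Step 1: Rational data.* Write $z^a=(1,y^a)/x^a$, where $0<x^a<1/\chi$ and $y^a\in[0,1)^L$, with $1/0=\infty$. Choose a rational square $\bar x$ with $\max_ax^a<\bar x<1/\chi$.

Slightly increasing $x^a$ or decreasing $y^a_l$ keeps $z^a$ in $\mathcal R_\varphi$. A small enough change also keeps all blends outside $\mathcal R_\psi$, by Lemma 1 i) and compactness of the set of $\theta$. Rational points are dense on circles of rational radius. We may therefore assume that $\sqrt{x^a}$, $\sqrt{\bar x-x^a}$, $\sqrt{y_l^a}$ and $\sqrt{1-y_l^a}$ are all rational.

*Step 2: The cell.* A cell has $2m$ antennas of its own, with coordinate vectors $e_1,e_1',\dots,e_m,e_m'$. It has one user, with

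$$h=\sum_a\big(\sqrt{x^a}\,e_a+\sqrt{\bar x-x^a}\,e_a'\big),\qquad\sigma^2=1-\chi\bar x.$$

Let $N$ be a positive integer. For each $l$ and each nonzero Gaussian-integer vector $\xi\in\mathbb C^m$ with $\|\xi\|\le N$, the cell contributes an Eve to $\mathcal E_l$, with unit noise variance and channel

$$g_{l,\xi}=\sum_a\xi_a\big(\sqrt{y_l^a}\,e_a+\sqrt{1-y_l^a}\,e_a'\big).$$

For $\mu\in\mathbb R^m$, let $S(\mu)=\mathrm{Diag}(\mu_1,\mu_1,\dots,\mu_m,\mu_m)$.

*Claim.* There is an $N$ such that, with $\delta=1/N$, no design for any instance containing the cell has all three of the following properties:

1. The principal block of $S$ on the cell is entrywise within $\delta$ of $S(p)$.
2. The beamformer $w$ of the cell's user satisfies $\sum_a|(e_a')^Hw|^2\le\delta$.
3. That user $\delta$-meets $\psi$.

Suppose such a design exists for every $N$. The restrictions of $w$ to the cell are bounded, because $ww^H\preceq S$. Along a subsequence they converge to a vector $\bar w=\sum_a\omega_ae_a$ with $\bar w\bar w^H\preceq S(p)$. Thus

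$$\sum_a|\omega_a|^2/p_a\le1.\tag{7}$$

Write $k$ for the cell's user. Since $h^HS(p)h=\bar x$, we have $\liminf P_k\ge1$. Property 3 bounds $P_k/|h^Hw|^2$ from above. Therefore

$$H:=\sum_a\sqrt{x^a}\,|\omega_a|\ \ge\ |h^H\bar w|>0.$$

Every fixed $\xi$ is eventually present. Hence the lower limit of $\max_{i\in\mathcal E_l}|g_i^Hw|^2/Q_i$ is at least

$$\sup_\xi\frac{\big|\sum_a\bar\xi_a\sqrt{y_l^a}\,\omega_a\big|^2}{1+\sum_ap_a|\xi_a|^2}=\sum_a\frac{y_l^a|\omega_a|^2}{p_a}.$$

The supremum is approached by rounding large multiples of the vector $(\sqrt{y_l^a}\,\omega_a/p_a)_a$. Put $\theta_a=\sqrt{x^a}\,|\omega_a|/H$. Using (7) for coordinate $0$, we obtain

$$\liminf Z_k(w)\ \ge\ \frac1{H^2}\sum_a\frac{|\omega_a|^2}{p_a}(1,y^a)=\sum_a\frac{\theta_a^2}{p_a}z^a.$$

By property 3, $Z_k(w)\le T_\delta z'$ for some $z'\in\mathcal R_\psi$ depending on $N$. Since $\mathcal R_\psi$ is bounded and $\delta\to0$, Lemma 1 i) places the displayed blend in $\mathcal R_\psi$. This contradiction proves the claim. Fix such an $N$, and let $\epsilon=\delta/8$.

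*Step 3: The reduction.* We use the following theorem [13, 14]. For every $\tau>0$ there is an $M$ for which the next problem is NP-hard. The input is a bipartite graph with parts $U,V$ and a map $\pi_{uv}:[M]\to[M]$ for each edge $uv$. A labelling of the vertices by elements of $[M]=\{1,\dots,M\}$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. One must distinguish inputs where some labelling satisfies all edges from inputs where none satisfies more than a fraction $\tau$.

Take $\tau=\delta/10$. For each vertex $v\in U\cup V$ and label $r$, create an antenna heard by no receiver. Let $\mu_v(r)\ge0$ be its diagonal entry in $S$. Impose, for all vertices, edges and labels,

$$\sum_r\mu_v(r)=1,\qquad\mu_v(r)=\sum_{r':\,\pi_{uv}(r')=r}\mu_u(r').\tag{8}$$

For each $u\in U$ and each map $\alpha:[M]\to[m]$, create a cell. Require its beamformer to satisfy $\sum_a|(e_a')^Hw|^2\le0$. Also require, on the real and imaginary part of each entry, that its block of $S$ equal

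$$S(\mu^{u,\alpha}),\qquad\text{where }\ \mu^{u,\alpha}_a=\sum_{r:\,\alpha(r)=a}\mu_u(r).$$

Each equation is a pair of inequalities, so all these constraints have the form (2). The instance has polynomial size, and its entries come from a fixed finite set of rationals.

*Step 4: Completeness.* Suppose a labelling satisfies all edges. Send unit AN on the antenna of each chosen label. In cell $(u,\alpha)$, let $a$ be the image under $\alpha$ of the label of $u$. Use $w=e_a$ and send unit AN on $e_a'$. Take all AN components independent.

The side constraints hold, and different cells do not interact. The cell's user has $P_k=1$ and $|h^Hw|^2=x^a$. Its Eves have

$$|g_{l,\xi}^Hw|^2/Q_{l,\xi}=y_l^a|\xi_a|^2/(1+|\xi_a|^2)\le y_l^a.$$

Hence $Z_k(w)\le z^a\in\mathcal R_\varphi$, and (3) is feasible by Lemma 1 ii).

*Step 5: Soundness.* Suppose a design $\epsilon$-meets $\psi$ and violates each side constraint by at most $\epsilon$. We show that every $u\in U$ has a label $r$ with $\mu_u(r)\ge\delta/4$.

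If not, let $\Sigma=\sum_r\mu_u(r)\in[1-\epsilon,1+\epsilon]$. Cut $[M]$ into $m$ consecutive, possibly empty, intervals. For $a<m$, end interval $a$ where the partial sum first reaches $\Sigma(p_1+\dots+p_a)$. Each overshoot lies in $[0,\delta/4)$, so interval $a$ has mass within $\delta/4+\epsilon$ of $p_a$. Let $\alpha$ map interval $a$ to $a$. The block of cell $(u,\alpha)$ is then entrywise within $\delta/4+2\epsilon<\delta$ of $S(p)$. This contradicts the claim.

Give each $u$ such a label $r$. By (8), every neighbour $v$ has $\mu_v(\pi_{uv}(r))\ge\delta/8$. At most $9/\delta$ labels of $v$ have mass this large. Choose one of them uniformly at random. Each edge is satisfied with probability at least $\delta/9>\tau$, so some labelling satisfies more than a fraction $\tau$. ■

When $\psi=\varphi$, the blend condition reduces to convexity, and the tolerance in part a) can be removed.

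**Theorem 2** *Let $\varphi$ be a requirement.*

*a) Suppose $\mathcal R_\varphi$ is convex. Let $\Gamma$ be any convex set with $\mathcal A_\varphi\subseteq\Gamma\subseteq\overline{\mathcal R_\varphi}$. Consider the convex program*

$$\begin{aligned}
\min_{\{W_k,v_k,t_k\},\,\Phi\succeq0}\ &J_0\\
\text{s.t. }\ &\begin{bmatrix}W_k&v_k\\v_k^H&t_{k0}\end{bmatrix}\succeq0,\quad h_k^Hv_k=P_k,\quad(t_{k0},\dots,t_{kL})\in P_k\Gamma\quad\forall k,\\
&|g_i^Hv_k|^2\le t_{kl}Q_i\quad\forall k,\ l\ge1,\ i\in\mathcal E_l,\\
&J_j\le d_j,\quad j=1,\dots,q.
\end{aligned}\tag{9}$$

*Feasible points of (3) and (9) can be converted into each other without increasing the cost.*

*b) If $\mathcal R_\varphi$ is not convex, then $(\varphi,\varphi)$ is hard.*

*Proof:* a) The functions $P_k,Q_i$ are affine and positive, so (9) is convex. A feasible design gives the feasible point

$$W_k=w_kw_k^H,\qquad v_k=P_kw_k/(h_k^Hw_k),\qquad t_k=P_kZ_k(w_k).$$

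Conversely, a feasible point has $v_k\ne0$ and hence $t_{k0}>0$. The vector $w_k=v_k/\sqrt{t_{k0}}$ satisfies $w_kw_k^H\preceq W_k$ and $Z_k(w_k)\le t_k/P_k\in\Gamma$. Lemma 1 i) gives $Z_k(w_k)\in\mathcal R_\varphi$, and Lemma 1 ii) gives the design.

b) By Theorem 1, it suffices to show that the blend condition for $(\varphi,\varphi)$ forces convexity. Let $z^*$ lie on a segment joining two points of $\mathcal R_\varphi$. Choose $c_0>\chi$ and $c_1<1$ such that both endpoints lie in

$$\mathcal C=\{z:z_0\ge c_0,\ 0\le z_l\le c_1z_0\text{ for }l\ge1\}.$$

By (5), blends of points of $\mathcal C$ lie in $\mathcal C$. By Lemma 1 i), the set $\mathcal R_0=\mathcal R_\varphi\cap\mathcal C$ is compact.

Suppose $z$ maximizes $\lambda^Tz$ over $\operatorname{conv}\mathcal R_0$, where all entries of $\lambda$ are positive. Write $z=\sum_ap_az^a$ with $p>0$ and $z^a\in\mathcal R_0$. Each $z^a$ is also a maximizer. Some blend of these data lies in $\mathcal R_0$, and its value is $(\sum_a\theta_a^2/p_a)\lambda^Tz$. Since $\lambda^Tz>0$, (5) forces $\theta=p$. Thus $z\in\mathcal R_0$.

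We finish with a density argument of Arrow–Barankin–Blackwell type [17]. For $T>0$, let $z(T)$ minimize $\sum_{l=0}^L\exp(T(z_l^*-z_l))$ over $\operatorname{conv}\mathcal R_0$. By first-order optimality, $z(T)$ maximizes a linear function with positive coefficients, so $z(T)\in\mathcal R_0$. Comparison with $z^*$ gives $z(T)\ge z^*-T^{-1}\ln(L+1)\mathbf 1$. Lemma 1 i) now yields $z^*\in\mathcal R_\varphi$. ■

For fixed thresholds, $\mathcal R_\varphi$ is a box intersected with $\mathcal D$, in agreement with the tractability result of [1].

For finite-valued $\varphi$, the criteria can often be checked on the function

$$f_\varphi(y)=\frac{\varphi(\eta)}{1+\chi\varphi(\eta)},\qquad\eta_l=\frac{y_l}{1-y_l},\quad y\in[0,1)^L.$$

**Corollary 1** *Let $\psi\le\varphi$ be finite-valued requirements.*

*i) If $f_\varphi$ is convex, so are $\mathcal A_\varphi$ and $\mathcal R_\varphi$.*

*ii) Let $L=1$ and $\chi>0$. Suppose $f_\psi(y)/y$ is strictly decreasing on $(0,1)$ and*

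$$\liminf_{\eta\to\infty}\frac{1+\chi\psi(\eta)}{1+\eta}>\frac{1+\chi\varphi(\eta^\circ)}{1+\eta^\circ}\quad\text{for some }\eta^\circ\ge0.\tag{10}$$

*Then the blend condition fails, so $(\varphi,\psi)$ is hard.*

*Proof:* i) The map $(x,y)\mapsto(1,y)/x$ sends segments to segments. It maps the convex set $\{f_\varphi(y)\le x<1/\chi\}$ onto $\mathcal A_\varphi$. The points of $\mathcal D$ below a convex set again form a convex set.

ii) The monotonicity assumption gives $f_\psi(sy)\ge sf_\psi(y)$ for $0<s\le1$. Raising $z_0$ alone replaces $(x,y)$ by $(sx,sy)$, so $\mathcal R_\psi=\mathcal A_\psi$.

By (10), $\psi(\eta)\to\infty$, so $y/f_\psi(y)$ increases strictly to $\chi$ as $y\to1$. On $\mathcal A_\psi$ we have $z_1\le y/f_\psi(y)$. Thus $z_1$ can approach $\chi$ only if $y\to1$ and $x\to1/\chi$. It follows that

$$z\in\overline{\mathcal R_\psi},\ z_1\ge\chi\quad\Longrightarrow\quad z=\chi\mathbf 1.\tag{11}$$

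Let $z^\circ=\zeta(\varphi(\eta^\circ),\eta^\circ)$. On the open segment from $\chi\mathbf 1$ to $z^\circ$, the ratio

$$\frac{1+\chi\gamma}{1+\eta}=\frac{z_0-z_1}{z_0-\chi}$$

is constant, and $\eta\to\infty$ towards $\chi\mathbf 1$. By (10), the points of this segment near $\chi\mathbf 1$ lie outside $\mathcal R_\psi$.

Suppose the blend condition holds. Apply it to $z^\circ$ and $\zeta(\varphi(\eta),\eta)$ with weights $(p,1-p)$, and let $\eta\to\infty$. For each $p\in(0,1)$ we obtain a $\theta\in[0,1]$ with

$$z=sz^\circ+s'\chi\mathbf 1\in\overline{\mathcal R_\psi},\qquad s=\frac{\theta^2}{p},\quad s'=\frac{(1-\theta)^2}{1-p}.$$

By (11), $s\ne0$. As $p\to0$, the number $s$ stays bounded, so $\theta\to0$ and $s'\to1$. Then (11), applied to limit points, gives $s\to0$. The point $z/(s+s')$ therefore lies on the open segment, arbitrarily near $\chi\mathbf 1$. It belongs to $\mathcal R_\psi$ by (5) and Lemma 1 i), a contradiction. ■

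**Remark 1** The slice $z_1=\dots=z_L$ of $\mathcal R_\varphi$ is the region of the one-variable requirement $\eta\mapsto\varphi(\eta\mathbf 1)$, since membership is tested by raising $z_0$ alone. Blends preserve this slice. Hence Corollary 1 ii) applies for any $L$ through these restrictions.

**Remark 2** Suppose $\mathcal R_\varphi$ lies below finitely many of its own points, all with positive coordinates. Using them as the $z^a$, the proof of Theorem 1 a) works with $\epsilon=0$.

## 3. APPLICATIONS

Throughout this section the side constraints (2) are allowed. We say that a program *guarantees* $\psi$ if it has the two properties in Theorem 1 a) with $\epsilon=0$. These are statements about exact reformulation, not about the bit complexity of solving SDPs exactly.

### 3.1. Security Gap with Imperfect AN Cancellation

Let $L=1$ and $\varphi_c(\eta)=\max\{\gamma_0,c\eta\}$, where $\gamma_0,c>0$. Each user needs an SINR of at least $\gamma_0$, and at least $c$ times that of every Eve. The set $\mathcal A_{\varphi_c}$ is given by

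$$\chi<z_0\le\chi+1/\gamma_0,\qquad0\le z_1\le\frac{z_0}{1-\chi c+cz_0}.$$

If $\chi c\le1$, the last bound is concave and second-order cone representable. So (9), with $\Gamma=\overline{\mathcal A_{\varphi_c}}$, is an exact SDP formulation.

If $\chi c>1$, put

$$c^\star=\frac{c\,(1+\chi\gamma_0)}{\chi\,(c+\gamma_0)}\in(1/\chi,\,c).$$

*One SDP guarantees the gap $c^\star$, and $(\varphi_c,\varphi_{c'})$ is hard for every $c'\in(c^\star,c]$.*

For the first assertion, let $\varphi^\circ(\eta)=\max\{\gamma_0,\ c^\star(1+\eta)-1/\chi\}$. Its two pieces meet at $\eta=\gamma_0/c$, so $\varphi_{c^\star}\le\varphi^\circ\le\varphi_c$. The second piece imposes the linear inequality $z_0-z_1\ge\chi c^\star(z_0-\chi)$. Thus $\overline{\mathcal A_{\varphi^\circ}}$ is a polygon, and (9) for $\varphi^\circ$ is the required SDP.

For the second assertion, take $\psi=\varphi_{c'}$. Then

$$\frac{f_\psi(y)}y=\max\Big\{\frac{\gamma_0}{(1+\chi\gamma_0)y},\ \frac{c'}{1+(\chi c'-1)y}\Big\}$$

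is strictly decreasing. With $\eta^\circ=\gamma_0/c$, condition (10) reads $\chi c'>\chi c^\star$, so Corollary 1 ii) applies.

For example, a 10 dB gap gives an SDP when the users suppress the AN by at least 10 dB, and an NP-hard problem when they suppress it by less. Fixed thresholds are tractable for every $\chi$, so they do not reveal this distinction between receivers.

### 3.2. Secrecy Rates against Combining Eavesdroppers

A common model of collusion adds the Eves' SINRs; compare [18]. Taking it as a design criterion, we require a rate $R>0$:

$$\varphi_R(\eta)=b\Big(1+\sum_{l=1}^L\eta_l\Big)-1,\qquad b=2^R.$$

*Problem (3) has an exact convex formulation if $\chi\le1/(1+2^R(L-1))$, and is NP-hard otherwise.*

For $\chi=0$, the function $f_{\varphi_R}$ is plainly convex. For $\chi>0$,

$$\chi f_{\varphi_R}(y)=1-\frac{G(y)}{\Delta G(y)+\chi b},\qquad G(y)=\Big(\sum_l\frac1{1-y_l}\Big)^{-1},\quad\Delta=1-\chi-\chi b(L-1).$$

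The function $G$ is concave. If $\Delta\ge0$, the fraction is concave and increasing in $G$, so Corollary 1 i) applies.

If $\Delta<0$, restrict to equal arguments as in Remark 1. Then $G=(1-y)/L$, so $f_{\varphi_R}$ is concave with a positive value at $0$. Hence $f_{\varphi_R}(y)/y$ is strictly decreasing. With $\eta^\circ=0$, condition (10) reads $\chi bL>1+\chi(b-1)$, which is $\Delta<0$.

In particular, ordinary secrecy rates ($L=1$) are on the convex side for any number of users. For $\chi=1$, the set $\Gamma$ can be taken to be the triangle $z_0\ge1$, $z_1\ge0$, $(b-1)z_0+z_1\le b$.

Now let $\chi=1$, $L\ge2$ and $R>\log_2L$. *One SDP guarantees the rate $R-\log_2L$, and $(\varphi_R,\varphi_{R'})$ is hard for every $R'\in(R-\log_2L,\,R]$.*

Indeed, the requirement $b(1+\max_l\eta_l)-1$ lies between $\varphi_{R-\log_2L}$ and $\varphi_R$, and is described by linear inequalities in $z$. For hardness, the restriction of $f_{\varphi_{R'}}$ is concave and positive at $0$, as above. Condition (10) with $\eta^\circ=0$ reads $2^{R'}L>2^R$.

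### 3.3. A Choice between Two Threshold Pairs

Let $L=1$, and let each user meet either of two positive threshold pairs $(\gamma^1,\eta^1)$ and $(\gamma^2,\eta^2)$, for instance those of two codes. Put

$$z^a=\zeta(\gamma^a,\eta^a),\qquad A=\max_{l=0,1}z_l^1/z_l^2,\qquad B=\max_{l=0,1}z_l^2/z_l^1.$$

The region $\mathcal R_\varphi$ is a union of two boxes, intersected with $\mathcal D$. If $\min\{A,B\}\le1$, one box contains the other and Theorem 2 a) applies.

Suppose $A,B>1$. For $\rho\ge1$, let $\psi_\rho$ be the requirement with corners $\rho z^1$ and $\rho z^2$. It keeps the Eves' thresholds and multiplies each $\chi+1/\gamma^a$ by $\rho$. For $\chi=0$, this divides the users' SINR targets by $\rho$. *One SDP guarantees $\psi_\rho$ when*

$$\rho\ge\rho^\star:=1+\frac{(A-1)(B-1)}{AB-1},$$

*and $(\varphi,\psi_\rho)$ is hard when $1\le\rho<\rho^\star$.*

It suffices to test the blend condition on the two corners. Any other list can be grouped by a dominating corner, with $\theta$ proportional to $p$ within each group.

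For weights $(p,1-p)$, a blend $sz^1+s'z^2$ lies below $\rho z^1$ exactly when $s+Bs'\le\rho$. It lies below $\rho z^2$ exactly when $As+s'\le\rho$. The minima of these two expressions over $\theta$ are

$$\frac1{p+(1-p)/B}\qquad\text{and}\qquad\frac1{p/A+1-p}.$$

The first decreases in $p$, the second increases, and they cross at the value $\rho^\star$. Theorem 1 and Remark 2 give the assertion.

Note that $\rho^\star<2$. Requiring $\operatorname{conv}\mathcal R_\varphi\subseteq\mathcal R_{\psi_\rho}$, which amounts to using only $\theta=p$, would give the factor $1+(A-1)(B-1)/(A+B-2)$, and this is unbounded. So convexity decides exact solvability, but the convex hull does not determine the limit of approximation.

## 4. CONCLUSIONS

For single-antenna receivers, known channels and the side constraints of Li and Ma, we classified all closed monotone SINR requirements with a positive minimum SINR. Convexity of an explicit region separates exact convex formulations from NP-hardness. The blend condition does the same for approximation, and it gave sharp thresholds in three applications. Whether the hard cases remain hard under power constraints alone is left open.
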